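# Optimal Exponent of the Single-Error Correction Threshold for Continuous Systematic Analog Codes with Fixed Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analog error-correcting code must locate a large outlier in a real vector whose entries all carry small noise. For linear codes of length $n$ and fixed redundancy $r\ge2$, the best single-error correction threshold has order $n^{1+\frac1{r-1}}$, by a construction of Li *et al.* and a converse of Jiang *et al.* We show that continuous nonlinear parity checks cannot improve this exponent. For fixed $r\ge 2$ and $\epsilon>0$, all large $n$, and every continuous $F:\mathbb R^{n-r}\to\mathbb R^r$, the systematic code $\mathcal C_F=\{(x,F(x))\}$ satisfies
$$\Gamma_2(\mathcal C_F)\ge n^{1+\frac1{r-1}-\epsilon}.$$
No smoothness or growth condition is imposed on $F$, and the code is required to work at only one noise level. Some regularity is necessary, since three discontinuous checks achieve threshold $4$. The proof combines estimates for heavy-tailed random walks with a cohomological removal theorem for sets of low local density.

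## I. Introduction

Roth [1] introduced analog error-correcting codes (Analog ECCs) to protect real-valued computation. In the single-error model, a codeword $c\in\mathbb R^n$ is read as
$$y=c+\varepsilon+t\,\mathbf e_i,\qquad \|\varepsilon\|_\infty\le\delta ,$$
where $\mathbf e_i$ is a standard unit vector. The decoder must report $i$ when $|t|>\Delta$, and it may never report another position. The threshold $\Gamma_2(\mathcal C)$ is the least achievable ratio $\Delta/\delta$.

For linear codes with fixed redundancy $r\ge2$, the order of the best threshold is known. Li *et al.* [2] constructed codes with $\Gamma_2(\mathcal C)=O(n^{1+\frac1{r-1}})$. Jiang *et al.* [3] then proved that every linear code satisfies
$$\Gamma_2(\mathcal C)\ge\frac{1}{4\pi\sqrt3\,r}\,n^{1+\frac1{r-1}}.$$
The factor $n$ comes from noise adding up in a linear check. The other factor comes from packing $n$ lines in the syndrome space.

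Neither mechanism obviously survives when the checks are nonlinear. A maximum does not accumulate noise, and a periodic function can reuse the syndrome space. Nonlinearity also helps in related problems. It lowers the redundancy of nonbinary codes of distance four [4], and it exponentially reduces the number of adaptive measurements needed to approximate a vector [5].

This paper shows that continuous nonlinear checks leave the exponent unchanged. The argument has three parts.

1. **Local density estimates.** We measure a set by the energy that slowly varying functions can place on it. We then control this quantity when the set is enlarged by random lattice walks (Lemmas III.3 and III.4).

2. **A removal theorem.** A set of polynomially small local density can be removed from the support of a cohomology class of fixed degree. The cost is a controlled enlargement of the remaining support and a negligible error set (Theorem IV.3).

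3. **The optimal exponent for continuous systematic codes.** For fixed $r\ge2$, every systematic code whose parity map is continuous on $\mathbb R^{n-r}$ has $\Gamma_2\ge n^{1+\frac1{r-1}-o(1)}$ (Corollary V.3). The linear codes of [2] therefore have the optimal exponent in this larger class.

The proof in [3] uses duality and the John position of the noise zonotope, and both require a parity matrix. Linearizing $F$ does not help, because the noise level is fixed and $F$ may behave arbitrarily at smaller scales. Our method needs no linear structure but loses a factor $n^{o(1)}$. For linear codes, the bound in [3] remains stronger.

Section II gives the definitions. Sections III and IV develop the analytic and topological tools. Section V proves the lower bound, and Section VI concludes.

## II. Preliminaries

### A. Analog Error-Correcting Codes

**Codes and decoders.** A *continuous systematic code* of length $n$ and redundancy $r$ is a set $\mathcal C_F=\{(x,F(x)):x\in\mathbb R^{n-r}\}$ with $F:\mathbb R^{n-r}\to\mathbb R^r$ continuous. Every linear code has this form up to a permutation of coordinates.

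Following [1], a $(1,0)$ decoder for $(\mathcal C,\Delta:\delta)$ is a map $\mathcal D$ such that $\mathcal D(c+\varepsilon+t\mathbf e_i)\subseteq\{i\}$ for all $c\in\mathcal C$, $\|\varepsilon\|_\infty\le\delta$, $t\in\mathbb R$ and $i$, with equality when $|t|>\Delta$. We let $\Gamma_2(\mathcal C)$ be the infimum of $\Delta/\delta$ over the positive pairs that admit a decoder. For linear codes this is the usual threshold [1, Theorem 1].

**Lemma II.1.** *If $(\mathcal C_F,\Delta:\delta)$ has a $(1,0)$ decoder, then no $x,x'$ satisfy*
$$F(x)=F(x'),\quad x-x'=t\mathbf e_i+t'\mathbf e_j+\varepsilon,\quad i\ne j,\quad |t|>\Delta,\quad\|\varepsilon\|_\infty\le\delta. \tag{1}$$

*Proof.* The two codewords would satisfy $c-t\mathbf e_i=c'+(\varepsilon,0)+t'\mathbf e_j$. On this word the decoder must return both $\{i\}$ and a subset of $\{j\}$. ∎

**Related works.** Linear codes with three checks, multiple errors and single-error detection are studied in [6], [7] and [8], respectively. Waist inequalities [9], [10] show that a continuous map has a fiber with a large neighborhood. They concern total volume, whereas our problem requires a local statement in the $\ell_\infty$ norm. Lemma IV.1 adapts Gromov's cochain filling method [11]; see also [12], [13]. We also use Rademacher–Menshov chaining, a reverse Poincaré inequality, and the operator bound for random walks familiar from [14]. The versions we need are proved below.

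### B. Mathematical Preliminaries

Until Corollary V.3, $n$ denotes the dimension of the domain of $F$, and $r\geq2$ is fixed. We let $n\to\infty$, and a *constant* is independent of $n$. Statements about a family of sets are uniform over that family. Random objects take finitely many values, and newly introduced walks are independent of all other randomness.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $X$ | $\mathbb R^n\times\mathbb S^r$, with $\mathbb R^n$ acting by translation on the first factor |
| $Q$ | The cube $[-1,1]^n$ |
| $L$, $\Lambda$ | A power of two in $[n/2,n^2]$, and $\Lambda=1+\log_2L$ |
| $m$ | A *scale*, that is, a power of two in $[n/2,L]$ |
| $\nabla_zf(p)$ | $f(p+z)-f(p)$ |
| $\lVert f\rVert$ | The norm in $\ell^2(X)$, for counting measure |
| $\xi$ | A uniformly random element of $\{\pm L\mathbf e_j:1\le j\le n\}$ |

**Walks.** A *step* $\zeta$ equals each of the vectors $\pm2^i\mathbf e_j$, $0\le i<\Lambda$, with probability $2^{-i}/(8n)$. Otherwise it equals $0$, which has probability at least $1/2$. A *walk of $t$ steps* starts at $0$ and makes $t$ independent steps, each traversed in unit edges. In Minkowski sums we identify a path with its set of lattice points.

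The space $\ell^2(X)$ is a direct sum of copies of $\ell^2(\mathbb Z^n)$, one for each orbit of $\mathbb Z^n$. Define
$$Pf=\mathbb E f(\cdot+\zeta),\qquad Rf=\tfrac12f+\tfrac12\mathbb Ef(\cdot+\xi).$$
These commuting self-adjoint operators have spectrum in $[0,1]$, and
$$\mathbb E\,\nabla_\zeta^*\nabla_\zeta=2(I-P),\qquad \mathbb E\,\nabla_\xi^*\nabla_\xi=4(I-R),\qquad I-R\le2L(I-P). \tag{2}$$
For integers $b,c\ge0$, let $V(m,b,c)$ be the joint spectral subspace on which $m(I-P)\le\Lambda^{-b}$ and $I-R\le\Lambda^{-c}$. It is invariant under lattice translations.

**Hulls.** At scale $m$, let $W_k$ be the sum of $k$ independent walks of $m\Lambda^k$ steps. For closed $S\subseteq X$, define the closed set
$$S^{[k]}=\{p:\Pr(p+W_k\text{ meets }S+kQ)\ge2^{-k}\}.$$
This operation is increasing in $S$ and $k$, and it commutes with translations. The walks can be coupled so that $W_k+W_l\subseteq W_{k+l}$. Hence
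$$S+kQ\subseteq S^{[k]},\qquad (S^{[k]})^{[l]}\subseteq S^{[k+l]},\qquad (S\cup S')^{[k]}\subseteq S^{[k+1]}\cup S'^{[k+1]}. \tag{3}$$

**Negligible sets.** Let $\chi$ be uniform on $\{1,\dots,n^6\}^n$. A closed set $Z$ is *negligible* if, for every constant $k$ and all large $n$,
$$\sup_{p\in X}\Pr(p+\chi\in Z+kQ)\le n^{-k}.$$
A union of $n^{O(1)}$ translates of negligible sets is negligible. If $Z$ is random with negligible values and $\eta\ge n^{-O(1)}$, then $\{p:\Pr(p\in Z)\ge\eta\}$ is negligible by Markov's inequality. In particular, $Z^{[k]}$ is negligible for constant $k$.

**Cohomology.** All coefficients are in $\mathbb Z_2$. For closed $B,D\subseteq X$, write
$$H^j(B|D)=H^j\big(X\setminus D,\ X\setminus(B\cup D)\big).$$
Enlarging $B$ or $D$ induces a natural map. A class *dies* in another such group if its image there is zero. Equality of two classes in a group also refers to their images. Translation by $z$ pulls $a\in H^j(B|D)$ back to $z^*a\in H^j(B-z|D-z)$.

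We use homotopy invariance, the exact sequence of a triple, and two standard consequences of subdivision into small simplices [15, Proposition 2.21], [16, §15]:

- The singular cochains that vanish in a neighborhood of each point outside $B$ compute $H^*(B|\emptyset)$.
- The Mayer–Vietoris double complex of a finite open cover computes the relative cohomology of the union.

## III. Local Density Estimates

### A. Two Estimates for Walks

The first lemma says that a unit of $\ell_\infty$ noise absorbs a walk of $n$ steps.

**Lemma III.1.** *Let $U$ be a sum of $q$ independent walks of at most $n$ steps. For $S\subseteq X$ and $f\ge0$,*
$$\mathbb E\sum_{p}\mathbf 1[p+U\text{ meets }S]\min_{p+U}f\le\Lambda^q\sum_{p\in S+qQ}f(p).$$

*Proof.* Let $q=1$. Work on one orbit, identified with $\mathbb Z^n$, and replace $S$ by its trace on that orbit. On $\mathbb R^n$ put
$$u(x)=\big(1-\operatorname{dist}_\infty(x,S+[0,1]^n)\big)_+.$$
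Let $g_0(p)$ and $g_j(p)$ be the integrals of $u$ and $|\partial_ju|$ over $p+[0,1]^n$. They vanish outside $S+Q$. We have $g_0\le1$, and $\sum_{j\ge1}g_j\le1$ because $u$ is 1-Lipschitz in $\ell_\infty$.

If $p+U$ meets $S$, then $1\le u(x)+\int_{x+U}|du|$ for every $x\in p+[0,1]^n$. Integration over $x$ gives
$$1\le g_0(p)+\sum_j\sum_{\{z,z'\}}\big(g_j(p+z)+g_j(p+z')\big),$$
where the inner sum runs over the unit edges of $U$ in direction $j$. The expected number of these edges is at most $\Lambda/4$. Multiplying by $\min_{p+U}f$, summing and taking expectations gives the factor $1+\Lambda/2\le\Lambda$.

For $q>1$, condition on the sum $U'$ of the other walks. Apply the case $q=1$ to $S-U'$ and $p\mapsto\min_{p+U'}f$, and use induction. ∎

**Lemma III.2.** *Let $U$ be a sum of a constant number $k$ of independent walks of $t\le n^3$ steps. There are finitely many operators $Y_i$, depending on $U$, each a linear combination of lattice translations, such that*
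$$\max_{z\in U}|\nabla_zf|^2\le\sum_i|Y_if|^2\ \text{ pointwise},\qquad \mathbb E\sum_iY_i^*Y_i\le O(1)\sum_{h=1}^k\big(\Lambda^2t(I-P)\big)^h.$$

*Proof.* For one walk, consider all dyadic blocks of steps and all dyadic subsegments of individual steps. Every lattice point of the walk is reached from $0$ by $O(\Lambda)$ such pieces. By Cauchy–Schwarz, we can take the $Y_i$ to be the differences across the pieces, multiplied by $O(\sqrt\Lambda)$.

There are at most $t2^{-h}$ blocks of $2^h$ steps. Before this multiplication, each contributes $2(I-P^{2^h})\le2^{h+1}(I-P)$ in expectation. The expected number of subsegments with a given increment $z$ is at most $t\Lambda\Pr(\zeta=z)$. Together with (2), this proves the case $k=1$.

In general,
$$\nabla_{z_1+\dots+z_k}=\sum_{\emptyset\ne J\subseteq\{1,\dots,k\}}\ \prod_{h\in J}\nabla_{z_h}.$$
Apply the case $k=1$ to each factor in turn. The operators for different walks commute and are independent, so their expectations multiply. ∎

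Consequently, given constants $l$ and $t$, the following holds for a sufficiently large constant $b$. For every $w\in V(m,b,c)$ there are $w_i\in V(m,b,c)$ with
$$\mathbb E\max_{z\in W_l}|\nabla_zw|^2\le\sum_iw_i^2\ \text{ pointwise},\qquad\sum_i\|w_i\|^2\le\Lambda^{-t}\|w\|^2. \tag{4}$$

### B. The Exponent of a Set

For a possibly random closed set $S$, put
$$\kappa_k(S,w)=\mathbb E\sum_p\max\{w(p')^2:p'\in(p+W_k)\cap(S+kQ)\},$$
with $\max\emptyset=0$. We say that $S$ has *exponent $\beta$ at scale $m$* if $S\subseteq S'\cup Z$, where $Z$ has negligible values and, for some constants $b,c$ and every constant $k$,
$$\kappa_k(S',w)\le n^{-\beta+o(1)}\|w\|^2\qquad\text{for all }w\in V(m,b,c). \tag{5}$$
It has *weak exponent $\beta$* if the same holds with the left side of (5) replaced by
$$\mathbb E\sum_p\mathbf 1[p+U\text{ meets }S'+kQ]\min_{p+U}w^2, \tag{6}$$
for every sum $U$ of at most $r$ independent walks of $m$ steps.

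Exponent $\beta$ implies weak exponent $\beta$. The exponent is preserved by taking subsets, unions of constantly many sets, and independent random lattice translates.

Every operation in the next two lemmas thresholds a hitting probability. Its result on $S'\cup Z$ lies in the union of its results on $S'$ and on $Z$ with the threshold halved. The result on $Z$ is negligible, so we may assume $Z=\emptyset$ in the proofs.

**Lemma III.3.** *Fix a scale, a constant $l$, and $\eta\ge\Lambda^{-O(1)}$.*

*(a) If $S$ has exponent $\beta$, so does $S^{[l]}$, with the same $c$.*

*(b) If the random set $G_\xi-\xi$ has exponent $\beta$, so does $G=\{p:\Pr_\xi(p\in G_\xi)\ge\eta\}$.*

*(c) If $S$ has exponent $\beta$, so does $\{p:\Pr(p\in S)\ge\eta\}$.*

*Proof.* (a) Fix a value of $S$, and let $p'\in S^{[l]}+kQ$. With probability at least $2^{-l}$, the set $p'+W_l$ meets $S+(k+l)Q$. By (4),
$$2^{-l}w(p')^2\le2\,\mathbb E\max_{(p'+W_l)\cap(S+(k+l)Q)}w^2+2\sum_iw_i(p')^2 .$$
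Therefore
$$\kappa_k(S^{[l]},w)\le2^{l+1}\kappa_{k+l}(S,w)+2^{l+1}\sum_i\kappa_k(S^{[l]},w_i).$$
Take the supremum over unit vectors $w\in V(m,b,c)$. It is finite because $W_k$ is finite. For large $b$, independent of $k$, the last term is at most half of this supremum and can be absorbed on the left.

(b) For $p'\in G+kQ$,
$$\eta\,w(p')^2\le2\,\mathbb E\big[\mathbf 1[p'\in G_\xi+kQ]\,w(p'-\xi)^2\big]+2\,\mathbb E|\nabla_\xi w(p')|^2 .$$
Thus $\eta\kappa_k(G,w)\le2\kappa_k(G_\xi-\xi,w)+2\mathbb E\kappa_k(G,\nabla_\xi w)$. By (2), $\mathbb E\|\nabla_\xi w\|^2\le4\Lambda^{-c}\|w\|^2$. Increase $c$ and absorb the last term.

(c) Every $p'$ in the new set enlarged by $kQ$ satisfies $\eta\le\Pr(p'\in S+kQ)$. Hence $\kappa_k$ grows by a factor of at most $1/\eta$. ∎

Given independent copies $\gamma_1,\dots,\gamma_{r+1}$ of a random lattice path from $0$, with endpoints $v_1,\dots,v_{r+1}$, define
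$$\phi_S^q(p)=\Pr\big(p+\gamma_1+\dots+\gamma_q+v_{q+1}+\dots+v_{r+1}\text{ meets }S+rQ\big) \tag{7}$$
for $0\le q\le r$. This is increasing in $q$. If $S$ is random, (7) is evaluated separately for each value of $S$.

**Lemma III.4.** *Let $m$ and $m'=Mm$ be scales, with $1\le M\le n^\mu$. Use walks of $m'$ steps in (7). If $S$ has weak exponent $\beta$ at scale $m$ and $\eta\ge\Lambda^{-O(1)}$, then $\{\phi_S^q\ge\eta\}$ has exponent $\beta-q\mu$ at scale $m'$.*

*Proof.* Fix a constant $k\ge1$. Put $U=\gamma_1+\dots+\gamma_q$ and
$$S_1=\{p:\Pr_U(p+U\text{ meets }S+(k+r)Q)\ge\eta/2\}.$$
The set $U$ is a union of $M^q$ translated sums of walks of $m$ steps. So the bound on (6) holds for $U$ with an extra factor $M^q$. For $p\in S_1$, use
$$w(p)^2\le2\min_{p+U}w^2+2\max_{z\in U}|\nabla_zw(p)|^2$$
on the event that $p+U$ meets $S+(k+r)Q$. Applying (4) at scale $m'$ and absorbing as before gives
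$$\mathbb E\sum_{p\in S_1}w(p)^2\le n^{-\beta+q\mu+o(1)}\|w\|^2\qquad(w\in V(m',b,c)), \tag{8}$$
with $b$ independent of $k$.

The function $u=P^{(r+1-q)m'}\mathbf 1_{S_1}$ is at least $\eta/2$ on $\{\phi^q_S\ge\eta\}+kQ$. Lemma III.2 and (2), applied to $wu$, give
$$\kappa_k(\{\phi^q_S\ge\eta\},w)\le\Lambda^{O(1)}\sum_{i=0}^k(m')^i\,\mathbb E\|\nabla_{\zeta_1}\cdots\nabla_{\zeta_i}(wu)\|^2, \tag{9}$$
where the $\zeta_h$ are independent steps.

For bounded $f$ we have the pointwise inequality
$$t\,\mathbb E|\nabla_\zeta P^tf|^2\le2P^{t+1}(f^2).$$
Indeed, the centered conditional expectations of $f(p+\zeta_1+\dots+\zeta_{t+1})$ given one step are orthogonal. Hence $(t+1)\operatorname{Var}\big(P^tf(p+\zeta)\big)\le P^{t+1}(f^2)(p)$. Since $\Pr(\zeta=0)\ge1/2$, this variance is at least $\frac12\mathbb E|\nabla_\zeta P^tf(p)|^2$.

Iterating the inequality with $t=\lfloor m'/k\rfloor$ gives, for each $h\le k$ and some integer $t_h$,
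$$(m')^h\,\mathbb E_\zeta|\nabla_{\zeta_1}\cdots\nabla_{\zeta_h}u|^2\le O(1)\,P^{t_h}\mathbf 1_{S_1}. \tag{10}$$

Now expand (9) using $\nabla_z(wu)=(\nabla_zw)u+w(\cdot+z)\nabla_zu$. After a translation, and by symmetry of the steps, each term has the same expected squared norm as
$$(\nabla_{\zeta_1}\cdots\nabla_{\zeta_h}u)\,w',\qquad w'=\nabla_{\zeta_{h+1}}\cdots\nabla_{\zeta_i}w.$$
Apply (10), and then apply (8) to the translates of $w'$. Finally, $(m')^{i-h}\mathbb E\|w'\|^2=O(\|w\|^2)$ by (2). ∎

## IV. Key Topological Properties

### A. Moving the Support of a Class

Two features of the next lemma determine the final exponent. Moving a class of degree $r$ involves $r$ paths. Comparing it with a translate involves only $r-1$.

**Lemma IV.1.** *There are $\eta>0$ and $C\ge1$, depending only on $r$, with the following property. Use any random lattice path in (7), and let $a\in H^r(E|\emptyset)$. Then there is a function $\psi:X\to[0,1]$ such that:*

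*(a) $\psi\le C\phi_E^r$.*

*(b) For every closed $E_1\supseteq\{\psi\ge\eta\}\cup\{\phi_E^{r-1}\ge\eta\}$, some $a_1\in H^r(E_1|\emptyset)$ has the same image in $H^r(X)$ as $a$.*

*(c) This $a_1$ can be chosen so that, whenever $K\supseteq E\cup(E-z)$ and $a=z^*a$ in $H^r(K|\emptyset)$, we have $|\nabla_z\psi|\le C\phi_K^{r-1}$ and*
$$a_1=z^*a_1\quad\text{in }H^r\big(E_1\cup(E_1-z)\cup\{\phi_K^{r-1}\ge\eta\}\,\big|\,\emptyset\big).$$

*Proof.* A *label* $\omega$ is a tuple of $r+1$ independent paths $\omega^1,\dots,\omega^{r+1}$, viewed as singular 1-chains. We multiply chains by taking the cross product and then applying the translation action. Define
$$\tau(\omega_0,\dots,\omega_q)=\sum_{0=b_0<b_1<\dots<b_q<b_{q+1}=r+2}c_1\cdots c_{r+1}.$$
Here $c_b$ is the 1-chain $\omega_{i-1}^b+\omega_i^b$ if $b=b_i$, and it is the endpoint of $\omega_i^b$ if $b_i<b<b_{i+1}$.

This is the iterated Alexander–Whitney diagonal followed by a chain map in each factor. That chain map sends a vertex to its endpoint, an edge to the sum of its two paths, and higher simplices to zero. Therefore
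$$\partial\tau(\omega_0,\dots,\omega_q)=\sum_i\tau(\dots,\widehat{\omega_i},\dots)\qquad(q\ge1).$$
For $q\le r$ and independent labels, $\tau$ is a sum of at most $3^{r+1}$ products of $q$ paths and $r+1-q$ endpoints. So $p\cdot\tau$ meets a set $S$ with probability at most $3^{r+1}\phi^q_S(p)$.

Represent $a$ by a cocycle $\alpha$ that vanishes on all simplices in $X\setminus E$. For a singular $i$-simplex $\sigma$ with $i\le r$, put
$$\mathsf a_\sigma(\omega_0,\dots,\omega_{r-i})=\alpha\big(\sigma\cdot\tau(\omega_0,\dots,\omega_{r-i})\big).$$
For a function of labels, let $|\cdot|$ be its probability of being nonzero, and let $d'$ be the simplicial coboundary. Then $d'\mathsf a_\sigma=\mathsf a_{\partial\sigma}$. Set $\psi(p)=|\mathsf a_p|$, which satisfies (a).

By induction on $\dim\sigma$, define $\mathsf b_\sigma=\mathsf a_\sigma+\mathsf f_{\partial\sigma}$. If $\dim\sigma<r$, also choose $\mathsf f_\sigma$ with
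$$d'\mathsf f_\sigma=\mathsf b_\sigma,\qquad|\mathsf f_\sigma|\le|\mathsf b_\sigma|.$$
This is possible because $d'\mathsf b_\sigma=0$, so we can take $\mathsf f_\sigma=\mathsf b_\sigma(\omega,\cdot)$ for the best label $\omega$.

If $\dim\sigma=r$, then $\mathsf b_\sigma$ is a constant, which we call $\alpha_1(\sigma)$. Evaluation at a fixed label shows that $\alpha_1$ is a translate of $\alpha$ plus a coboundary. The recursion also gives $|\mathsf b_\sigma|\le O(1)\max_{\sigma'}|\mathsf a_{\sigma'}|$, where $\sigma'$ ranges over $\sigma$ and its faces.

Let $p\notin E_1$. Since $E$ is closed and there are finitely many labels, all simplices $\sigma'$ sufficiently near $p$ satisfy $|\mathsf a_{\sigma'}|\le3^{r+1}\eta$. For small $\eta$ this forces $|\mathsf b_\sigma|<1$, and so $\alpha_1$ vanishes near $p$. This proves (b).

For (c), choose a cochain $h$ vanishing on $X\setminus K$ with $dh=\alpha+z^*\alpha$. The identity $\mathsf a_p+\mathsf a_{p+z}=h(p\cdot\partial\tau)$ gives the bound on $\nabla_z\psi$.

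Next, run the same recursion on the cylinder of the singular chain complex, with
$$\mathsf a_{\sigma\times0}=\mathsf a_\sigma,\qquad\mathsf a_{\sigma\times1}=\mathsf a_{\sigma+z},\qquad\mathsf a_{\sigma\times[0,1]}=h(\sigma\cdot\tau).$$
These functions again satisfy $d'\mathsf a=\mathsf a_\partial$. On the two ends, keep the choices $\mathsf f_\sigma$ and $\mathsf f_{\sigma+z}$. The resulting cocycle on the cylinder supplies $h_1$ with $dh_1=\alpha_1+z^*\alpha_1$. The same size estimate shows that $h_1$ vanishes near each point outside the set in (c). ∎

### B. Removing Thin Sets

Fix a scale $m$ and a constant $c$. Put $s_0=\Lambda^{c+1}$ if $c\ge1$, and $s_0=0$ if $c=0$. For a constant $0<\rho\le1$, let
$$B_\rho=\{p:R^{is_0}\mathbf 1_B(p)\ge\rho\text{ for }1\le i\le\Lambda^2\}.$$
A closed set $T$ is *thin* if $T\subseteq B_\rho$, where the nonrandom set $B$ has a constant exponent $\beta>0$ with this value of $c$ in (5). When $c=0$, we have $B_\rho=B$.

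**Lemma IV.2.** *Let $T$ be thin, with exponent $\beta$.*

*(a) For constant $l$, the set $T^{[l]}$ is thin with the same $\beta$.*

*(b) A union of at most $n^{\beta/2}$ lattice translates of $T$ is thin.*

*(c) For some constant $l$, if $\gamma$ is a walk of $m\Lambda^l$ steps, then $\{p:\Pr(p+\gamma\subseteq T)\ge1/4\}$ is negligible.*

*Proof.* (a) Let $p\in T^{[l]}$, and let $u$ be an increment of the Markov operator $R^{is_0}$. The set $p+u+W_l$ meets $B+lQ$ with probability at least $2\rho'$, where $\rho'=2^{-l-1}\rho$. Choose $l'$ with $2^{-l'}\le\rho'$. Then $\Pr(p+u\in B^{[l']})\ge\rho'$, and Lemma III.3(a) applies.

(b) The corresponding union of translates of $B$ has exponent $\beta/2$.

(c) Write $B\subseteq B'\cup Z$ as in (5). Put $\Pi=P^{m\Lambda^{b+1}}R^{s_0}$ and $l=b+3$. On the orthogonal complement of $V(m,b,c)$, the norm of $\Pi$ is at most $e^{-\Lambda}$. Thus for every constant $k$,
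$$\varrho:=\|\mathbf 1_{B'+kQ}\,\Pi\|=o(1).$$

Start the Markov chain $\Pi$ in the set of (c) enlarged by $kQ$. At each time $1,\dots,\Lambda^2$, it lies in $B+kQ$ with probability at least $\rho/4$. So with probability at least $\rho/8$ it makes at least $\rho\Lambda^2/8$ such visits.

Now start the chain at $p+\chi$. During these times it moves by at most $n^5$ in each coordinate. It therefore stays in a box with at most $e^2$ times as many points as the starting box. By Cauchy–Schwarz, it visits $B'+kQ$ at $t$ prescribed times with probability at most $e\varrho^t$. It visits $Z+kQ$ with probability smaller than every fixed power of $1/n$. Apart from that event, the probability of $\rho\Lambda^2/8$ visits is at most
$$e\,2^{\Lambda^2}\varrho^{\rho\Lambda^2/8}\le 2^{-\Lambda^2}.$$
Comparing the two estimates proves (c). ∎

**Theorem IV.3.** *Fix $j\ge0$, and let $T$ be thin. There are a constant $k$ and a negligible set $Z$ such that the following hold for all closed $B,D$.*

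*(a) Every class in $H^j(T|D)$ dies in $H^j(T^{[k]}|D^{[k]}\cup Z)$.*

*(b) If $a\in H^j(B|D)$ dies in $H^j(B\cup T|D)$, then it dies in $H^j(B'|D')$ for all closed $B'\supseteq B$ and $D'\supseteq D$ with $B'\cup D'\supseteq B^{[k]}\cup D^{[k]}\cup Z$.*

*Proof.* We use induction on $j$, for all thin families at once. Groups of negative degree are zero.

*Step 1: proof of (b).* By the exact sequence of a triple, $a$ is the coboundary of a class in $H^{j-1}(T|B\cup D)$. By (a) in degree $j-1$ and (3), the image of that class in $H^{j-1}(X\setminus(B'\cup D'))$ is zero. Naturality of the coboundary proves (b).

*Step 2: transport along a path.* Let $a\in H^j(T|D)$. Let $\gamma=(z_0=0,z_1,\dots)$ be a lattice path with at most $n^5$ unit edges. Put
$$D_\gamma=D+Q-\gamma,\qquad N=\lfloor n^{\beta/3}\rfloor,$$
where $\beta$ is the exponent in the definition of thinness. We claim that for each constant $h$ there are a constant $k_h$ and a negligible set $Z_h$, depending only on $T$ and $\gamma$, such that
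$$z_i^*a=z_{i'}^*a\quad\text{in }H^j\big((T^{[k_h]}-z_i)\cup(T^{[k_h]}-z_{i'})\,\big|\,D_\gamma^{[k_h]}\cup Z_h\big) \tag{11}$$
whenever $|i-i'|\le N^h$. The constant $k_h$ is the same for all $\gamma$.

For $h=0$, use the homotopy that translates along one unit edge.

If $|i-i'|\le N^{h+1}$, join $i$ to $i'$ by at most $N$ instances of (11). The difference $z_i^*a-z_{i'}^*a$ is supported on $(T-z_i)\cup(T-z_{i'})$. It dies after we add at most $N+1$ translates of $T^{[k_h]}$ to this support. Their union is thin by Lemma IV.2, so Step 1 removes it. There are only $n^{O(1)}$ pairs $i,i'$, so the union of the resulting error sets is negligible. With (3), this proves the claim for $h+1$.

Choose a constant $h$ with $N^h\ge n^5$. Write $T_1=T^{[k_h]}$ and $Z_\gamma=Z_h$. For every $z\in\gamma$, (11) shows that $a$ dies in $H^j(T_1|D_{\gamma,z})$, where
$$D_{\gamma,z}=(T_1-z)\cup D_\gamma^{[k_h]}\cup Z_\gamma.$$

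*Step 3: gluing.* Let $\lambda$ range over the finitely many pairs $(\gamma,z)$. Represent $a$ by a cocycle $\alpha$, and choose primitives $f_\lambda$ in the relative complexes given by Step 2.

For $q=1,\dots,j$, we construct relative cochains with
$$df_{\lambda_0\dots\lambda_q}=\sum_if_{\lambda_0\dots\widehat{\lambda_i}\dots\lambda_q}$$
in the complex of $H^*(T_1^{[l]}\,|\,\bigcup_iD_{\lambda_i}^{[l]}\cup Z')$. The right side is a cocycle of degree $j-q<j$ with thin support. By induction and (3), it has a primitive after increasing the constant $l$ and the negligible set $Z'$. In degree zero this means that it vanishes. Neither $l$ nor $Z'$ depends on the sets $D_\lambda$.

These equations make $\alpha$ a coboundary in the Mayer–Vietoris double complex of the open sets $X\setminus(D_\lambda^{[l]}\cup Z')$. Hence $a$ dies in
$$H^j\Big(T_1^{[l]}\ \Big|\ Z'\cup\bigcap_\lambda D_\lambda^{[l]}\Big).$$

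*Step 4: the intersection.* By (3), there is a constant $k'$ such that each $p\in\bigcap_\lambda D_\lambda^{[l]}$ satisfies, for every $\gamma$, at least one of
$$p+\gamma\subseteq T^{[k']},\qquad p\in Z_\gamma^{[k']},\qquad p\in D_\gamma^{[k']}.$$
Take $\gamma$ to be the random walk that Lemma IV.2(c) provides for $T^{[k']}$. It has at most $n^5$ unit edges. One of the three events has probability at least $1/4$.

The points for which this holds for the first or second event form a negligible set independent of $D$. In the third case, $p+W_{k'}+\gamma$ meets $D+(k'+1)Q$ with probability at least $2^{-k'-2}$. Then $p\in D^{[k]}$ for a large constant $k$. This proves (a). ∎

## V. Proof of the Lower Bound

Let $\theta$ be the nonzero class in $H^r(X)=H^r(\mathbb S^r)$. A *carrier* consists of:

- a closed set $E$ and a class $a\in H^r(E|\emptyset)$ that maps to $\theta$;
- for each value of $\xi$, a closed set $K_\xi\supseteq E\cup(E-\xi)$ with $a=\xi^*a$ in $H^r(K_\xi|\emptyset)$.

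Its exponent, or weak exponent, is that of the random set $K_\xi-\xi$.

A good code will give a carrier of weak exponent $1$ at a scale close to $n$. The next lemma increases the scale. A direct use of Lemma III.4 would cost $r\mu$ in the exponent, and the removal theorem reduces this cost to $(r-1)\mu$.

**Lemma V.1.** *Let $m$ and $m'=Mm$ be scales with $1\le M\le n^\mu$, and let $\beta>r\mu>0$ be constants. If there is a carrier of weak exponent $\beta$ at scale $m$, then there is a carrier of exponent $\beta'=\beta-(r-1)\mu$ at scale $m'$.*

*Proof.* All hulls and exponents below are at scale $m'$. Apply Lemma IV.1 with walks of $m'$ steps, and put
$$B=\{\phi_E^r\ge\eta/(2C)\}.$$
Since $E-\xi\subseteq K_\xi-\xi$, Lemma III.4 shows that $B-\xi$ has exponent $\beta-r\mu>0$. By Lemma III.3(b), so does $B$, with some constant $c\ge1$. For this $c$, the set $T=B_{1/2}$ is thin.

Put $s=\Lambda^2s_0$ and define
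$$G_\xi=\Big\{\phi_{K_\xi}^{r-1}\ge\frac{\eta}{2Cs}\Big\},\qquad G=\Big\{p:\Pr_\xi(p\in G_\xi)\ge\frac1{4s}\Big\},\qquad D=\Big\{\sum_{i=0}^{s-1}R^i\mathbf 1_G\ge\frac14\Big\}.$$
By Lemmas III.4, III.3(b) and III.3(c), respectively, the sets $G_\xi-\xi$, $G$ and $D$ have exponent $\beta'$. We claim that
$$\{\psi\ge\eta\}\cup\{\phi_E^{r-1}\ge\eta\}\subseteq D\cup T. \tag{12}$$

The second set on the left lies in every $G_\xi$, and hence in $G\subseteq D$. Suppose now that $\psi(p)\ge\eta$ and $p\notin D$. Run the chain $R$ from $p$ for $s$ moves. The probability that it ever makes a move $\xi$ from a point of $G_\xi$ is at most
$$\sum_{i<s}\Big(R^i\mathbf 1_G(p)+\frac1{4s}\Big)<\frac12.$$
Otherwise each move changes $\psi$ by at most $\eta/(2s)$, by Lemma IV.1(c). Then $\psi\ge\eta/2$ throughout, so the chain stays in $B$. Thus $p\in T$, proving (12).

Lemma IV.1 now gives $a_1\in H^r(D\cup T|\emptyset)$ mapping to $\theta$. By Theorem IV.3(a), it dies in $H^r(T^{[k]}|E')$, where $E'=D^{[k]}\cup Z$. The exact sequence
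$$H^r(E'|\emptyset)\to H^r(E'\cup T^{[k]}|\emptyset)\to H^r(T^{[k]}|E')$$
provides $a'\in H^r(E'|\emptyset)$ that equals $a_1$ in the middle group.

Put $B_\xi=G_\xi\cup E'\cup(E'-\xi)$. By Lemma IV.1(c), the class $a'-\xi^*a'\in H^r(B_\xi|\emptyset)$ dies when the thin set $T^{[k]}\cup(T^{[k]}-\xi)$ is added to its support. By Theorem IV.3(b), it dies in $H^r(K'_\xi|\emptyset)$, where $K'_\xi=B_\xi^{[l]}\cup Z_\xi$ for a constant $l$ and negligible sets $Z_\xi$. Finally, $K'_\xi-\xi$ has exponent $\beta'$ by Lemma III.3(a). ∎

**Theorem V.2.** *Fix $r\ge2$ and $\epsilon>0$. For all sufficiently large $n$, every $\delta>0$ and every continuous $F:\mathbb R^n\to\mathbb R^r$, there are $x,x'$ satisfying (1) with $\Delta=\delta\,n^{1+\frac1{r-1}-\epsilon}$.*

*Proof.* We may assume $\epsilon<1/(r-1)$. Suppose that there are counterexamples for infinitely many $n$. Choose a constant integer $J$ so large that
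$$\mu:=\frac1J\Big(\frac1{r-1}-\frac\epsilon2\Big)<\frac\epsilon2 .$$
Let $m_0$ and $M$ be the largest powers of two not exceeding $n$ and $n^\mu$, respectively. Put $L=m_0M^J$. Rescale the domain of $F$ so that $\Delta=L/2$. Then $\delta=\Theta(n^{\epsilon/2})\to\infty$.

*The first carrier.* Identify $\mathbb R^r$ with a punctured unit sphere in $\mathbb S^r$, and let $A\subseteq X$ be the graph of $F$. On $X\setminus A$, the projection $(x,y)\mapsto y$ is homotopic, along shortest arcs, to the map taking $(x,y)$ to the antipode of $F(x)$. That map factors through the contractible space $\mathbb R^n$. Hence $\theta$ vanishes on $X\setminus A$ and lifts to $H^r(A|\emptyset)$. By homotopy invariance,
$$E=A,\qquad K_\xi=A-[0,1]\xi$$
define a carrier.

Fix a constant $k$. For large $n$, a point $p$ lies in $K_\xi-\xi+kQ$ for at most one of the $2n$ values of $\xi$. Otherwise one fiber of $F$ contains two points that differ by $t\xi-t'\xi'+\varepsilon$, with $\xi\ne\xi'$, $t,t'\in[1,2]$ and $\|\varepsilon\|_\infty\le2k\le\delta$. This is an instance of (1), also when $\xi'=-\xi$. Lemma III.1, applied to $f=w^2$, now shows that the carrier has weak exponent $1$ at scale $m_0$.

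*Increasing the scale.* Put $\beta_i=1-i(r-1)\mu$. Then $\beta_J=(r-1)\epsilon/2>\mu$, so $\beta_i>r\mu$ for $i<J$. Applying Lemma V.1 $J$ times gives a carrier of exponent $\beta_J>0$ at scale $L$. By Lemma III.3(b), its set $E$ has the same exponent.

By (2), $V(L,b',0)\subseteq V(L,b,c)$ when $b'\ge\max(b,c+1)$. So we may take $c=0$, which means that $E$ itself is thin. Theorem IV.3(a), with $D=\emptyset$, shows that $\theta$ vanishes outside a negligible set $Z$. Thus $\theta$ lifts to $H^r(Z|\emptyset)$.

*The contradiction.* Apply Lemma IV.1 to this lift, using a shortest lattice path from $0$ to $\chi$. For $q\le r$, formula (7) involves $n^{O(1)}$ lattice points translated by an independent copy of $\chi$. Since $Z$ is negligible, $\sup_p\phi_Z^q(p)\to0$. We may therefore take $E_1=\emptyset$ in Lemma IV.1(b). This gives $\theta=0$, a contradiction. ∎

**Corollary V.3.** *Fix $r\ge2$ and $\epsilon>0$. For all sufficiently large $n$, every continuous systematic code $\mathcal C_F$ of length $n$ and redundancy $r$ satisfies*
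$$\Gamma_2(\mathcal C_F)\ge n^{1+\frac1{r-1}-\epsilon}.$$
*Consequently, the infimum of $\Gamma_2$ over these codes is $n^{1+\frac1{r-1}+o(1)}$.*

*Proof.* Apply Theorem V.2 in dimension $n-r$ with $\epsilon/2$, and then Lemma II.1. The matching upper bound is attained by the linear codes of [2]. ∎

**Remark.** Continuity cannot simply be dropped. Let $r\ge3$, fix a bijection $\iota:\mathbb Z^{n-r}\to\mathbb Z$, and let every parity symbol equal $10\,\iota(\lfloor x\rfloor)$. When $\delta=1$, the median of the received parity symbols determines $\lfloor x\rfloor$. The decoder then knows every coordinate of the codeword to within $1$, and it reports the coordinates that deviate by more than $2$. This works with $\Delta=4$. Table II compares the three classes.

**Table II. The best threshold with fixed redundancy.**

| Parity map on $\mathbb R^{n-r}$ | Redundancy | Best threshold | Source |
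|---|---|---|---|
| Linear | $r\ge2$ | $\Theta(n^{1+1/(r-1)})$ | [2], [3] |
| Continuous | $r\ge2$ | $n^{1+1/(r-1)+o(1)}$ | Corollary V.3 |
| Arbitrary | $r\ge3$ | At most $4$ | Remark above |

## VI. Conclusion

For every fixed $r\ge2$, the exponent $1+\frac1{r-1}$ of [2], [3] is optimal among all systematic codes with a continuous parity map on $\mathbb R^{n-r}$, even when the code is designed for a single noise level. Our proof does not decide whether the loss $n^{o(1)}$ can be replaced by a constant depending on $r$, and it does not cover redundancy growing with $n$.
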